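# Kraft's Inequality Is Necessary for Adaptive Gaussian Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, which risk bounds can be attained in the Gaussian sequence model under squared loss. For an arbitrary bound the answer is a local Kraft inequality. For bounds that increase with the magnitudes of the coordinates, such as those arising from ellipsoids, Besov bodies and structured sparsity, we prove a converse to model selection: every attainable bound is implied by a Birgé–Massart oracle inequality. This gives a necessary and sufficient condition for optimal adaptation over any family of solid classes, and explicit formulas for the minimax risk and the price of adaptation. In particular, for *every* family $\mathcal F$ of supports of size $k$, both the estimation risk in units of the noise variance and the number of measurements needed for a stable embedding have order $k+\log|\mathcal F|$.

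## 1 Introduction

A standard way to adapt to unknown structure is to list candidate models, assign them code lengths satisfying Kraft's inequality, and penalize each model by its dimension plus its code length [2, 3, 5]. This recipe gives upper bounds throughout nonparametric and high-dimensional learning. Lower bounds have been proved one example at a time, so it is unclear in general whether the code length is a real cost or the cost of a union bound. Behind this lies a long-standing question: find necessary and sufficient conditions for an optimally adaptive estimator to exist (see Lepski [19, 20]). We answer both questions for squared loss in Gaussian noise.

In the **Gaussian sequence model** we observe
$$Y_i=\theta_i+\sigma Z_i,\qquad i\in I,$$
where $I$ is $\{1,\dots,d\}$ or $\mathbb N$, $\theta\in\ell_2(I)$, and the $Z_i$ are independent standard normals. A function $R:\ell_2\to[0,\infty]$ is **attainable** if a single estimator satisfies
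$$\mathbb E_\theta\|\hat\theta-\theta\|^2\le R(\theta)\quad\text{for all }\theta.$$
The **minimax risk** of a class $K$, and the **price of adaptation** over a family $(K_\alpha)$, are
$$\mathcal R(K)=\inf_{\hat\theta}\sup_{\theta\in K}\mathbb E_\theta\|\hat\theta-\theta\|^2,\qquad 
\Lambda=\inf_{\hat\theta}\sup_\alpha\sup_{\theta\in K_\alpha}\frac{\mathbb E_\theta\|\hat\theta-\theta\|^2}{\mathcal R(K_\alpha)} .$$
Optimal adaptation means that $\Lambda$ stays bounded as $\sigma\to0$.

Write $|\eta|\le|\theta|$ if $|\eta_i|\le|\theta_i|$ for all $i$. A nonempty set $K$ is **solid** if $\theta\in K$ and $|\eta|\le|\theta|$ imply $\eta\in K$. A function $R$ is solid if $|\eta|\le|\theta|$ implies $R(\eta)\le R(\theta)$. Neither convexity nor permutation symmetry is assumed.

Let $L$ assign a length in $[0,\infty]$ to each finite $S\subset I$, with $L(\emptyset)=0$. Its **Kraft bound** is
$$B_L(\theta)=\inf_S\Big\{\|\theta_{S^c}\|^2+\sigma^2\big(|S|+L(S)\big)\Big\}+\sigma^2\sum_{S\ne\emptyset}e^{-L(S)} .$$
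Birgé and Massart [5] showed that penalized least squares over coordinate subspaces attains a universal multiple of $B_L$.

Our results are as follows.

1. An arbitrary $R$ with positive infimum is attainable if and only if it satisfies a local Kraft inequality, up to constants in $R$ and $\sigma$ (Theorem 1).
2. A solid $R$ is attainable if and only if it dominates a Kraft bound, up to a constant in $R$ alone (Theorem 2). This is the main result, and it rests on a structure theorem for solid sets (Theorem 3).
3. For solid classes, $\mathcal R(K)$ and $\Lambda$ are given up to constants by explicit Gaussian expectations (Theorems 4 and 5).
4. We apply these results to structured sparsity, ellipsoids with unknown ordering, compressed sensing and detection.

Throughout, $\theta_S$ equals $\theta$ on $S$ and zero elsewhere, and $(\theta\wedge z)_i=\min(|\theta_i|,|z_i|)$. Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants.

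## 2 Related Work

Kraft's inequality as a sufficient condition goes back to Barron and Cover [2] and was developed in [3, 5]. Huang, Zhang and Metaxas [15] based a theory of structured sparsity on it. Converses are known for particular collections, notably all subsets of the coordinates [12, 14]. Results on minimal penalties [6] show that penalized least squares fails when the penalty is too small, but they do not constrain other estimators. Theorem 2 applies to every collection of coordinate subspaces and every estimator.

For a single solid set, Donoho, Liu and MacGibbon [13] determined the minimax risk up to a constant under quadratic convexity. Without that assumption, thresholding is optimal within a factor of order $\log d$ [11, 12]. Balls of symmetric norms are treated in [22]. Local metric entropy, in the tradition of Le Cam [18] and Birgé [4], characterizes the minimax risk of convex [21] and star-shaped [23] sets through a fixed-point equation. Solid sets are star-shaped, so that characterization covers them. It leaves the packing numbers to be computed, however, and does not say whether selecting coordinates is optimal.

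For linear functionals, obstructions to adaptation were found by Lepski [19] and Brown and Low [8]. Our term "hull" and its use as a penalty follow Cavalier and Golubev [9]. Here we prove that a hull condition is also necessary.

Two further techniques have precedents. Krishnamurthy [17] bounds the error of identifying one of finitely many Gaussian means, from both sides, by a sum of exponentiated squared distances. Theorem 1 uses a distance-weighted form of this sum together with classical net arguments. Our Lemma 2 is a variant of Shearer's lemma [10] in which the cover may depend on the set being counted. With other constants it can also be deduced from Talagrand's minoration for exponential variables [24]. We give a direct proof.

## 3 Main Results

We treat arbitrary bounds first, then solid bounds, and then derive the explicit formulas. All proofs are in Appendix A.

### 3.1 Arbitrary Risk Bounds

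**Definition 1.** A set $N\subset\{R<\infty\}$ is **$R$-separated** if $\|u-v\|^2>8\max\{R(u),R(v)\}$ for all distinct $u,v\in N$. The function $R$ satisfies the **local Kraft inequality** at level $\sigma$ if, for every $R$-separated $N$ and every $u\in N$,
$$\sum_{v\in N}\|u-v\|^2\,e^{-\|u-v\|^2/\sigma^2}\le16R(u).\tag{1}$$

**Theorem 1.** *If $R$ is attainable at noise level $\sigma$, then it satisfies (1). Conversely, suppose that $0<\inf R<\infty$ and that $R$ satisfies (1). Then least squares over a fixed countable set attains $450R$ at noise level $\sigma/6$. If also $R(a\theta)\le R(\theta)$ for $0\le a\le1$, then least squares over a fixed countable set attains $CR$ at noise level $\sigma$.*

Applied to multiples of $R(\theta)=\inf\{\mathcal R(K_\alpha):\theta\in K_\alpha\}$, the last statement gives a criterion for adaptation over classes that are star-shaped about the origin.

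Without that assumption the change of noise level is needed. Let $R=1$ on $d$ orthogonal vectors of norm $\sqrt{\log d}$, and $R=\infty$ elsewhere. Then (1) holds at $\sigma=1$. But the norm is below the identification threshold $\sqrt{2\log d}$, so the minimax risk has order $\log d$.

### 3.2 A Converse to Model Selection

Condition (1) ranges over all packings. For solid $R$ it can be replaced by one inequality.

**Definition 2.** A solid function $R$ is a **hull** if
$$\mathbb E\sup_\theta\big(\|\theta\wedge\sigma Z\|^2-R(\theta)\big)_+\le R(0).$$

**Theorem 2.** *Let $R$ be solid.*

1. *If $R$ is attainable, then $B_L\le CR$ for some $L$.*
2. *If $B_L\le R$ for some $L$, then $4R$ is a hull.*
3. *If $R$ is a hull, then $32R$ is attainable.*

The noise level is the same in all three statements, and no constant depends on the dimension.

The first statement is a complete class theorem. Take any estimator, and let $R(\theta)$ be its largest risk on the box $\{\eta:|\eta|\le|\theta|\}$. This function is solid and attainable. Hence there is one penalty on supports for which penalized least squares has risk at most $CR(\theta)$ at every $\theta$. Nothing is assumed about the size of $R$, so superefficient estimators are covered.

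The main step is the following theorem, which is not restricted to Gaussian observations.

**Theorem 3.** *Let $K$ be solid, and let $(P_\theta)_{\theta\in K}$ be any experiment with*
$$\mathrm{KL}(P_u\|P_v)\le\|u-v\|^2/(2\sigma^2).$$
*Suppose that some estimator has risk at most $t\sigma^2$ on $K$, where $t>0$. Then there is a family $\mathcal G$ of at most $e^{220t}$ sets, each of size at most $32t$, such that*
$$\min_{S\in\mathcal G}\|\theta_{S^c}\|^2\le50t\sigma^2\quad\text{for every }\theta\in K.$$

Fano's inequality supplies such a family for the part of $K$ near the origin. The difficulty is to pass to all of $K$, since repeating the argument scale by scale loses a logarithm. We instead use convex duality to show that the important coordinates of any $\theta\in K$ are *fractionally* covered by the local family. We then count the fractionally covered sets without rounding their covers.

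### 3.3 Minimax Risk and the Price of Adaptation

For a solid set $K$, define the random variable
$$M_K=\sup_{\theta\in K}\sum_i\min(\theta_i^2,\sigma^2Z_i^2).$$
For $\tau\in\ell_2$, define the **clipped observation**
$$Y^\tau_i=\operatorname{sign}(Y_i)\min(|Y_i|,2|\tau_i|).$$

**Theorem 4.** *For every solid $K$,*
$$\tfrac1{1000}\,\mathbb EM_K\le\mathcal R(K)\le15\,\mathbb EM_K.$$
*If $K$ is compact, the upper bound is attained by $Y^{\hat\tau}$, where $\hat\tau$ maximizes $\|Y^\tau\|$ over $\tau\in K$.*

The ideal risk used in [11, 12] has the order of $\sup_{\theta\in K}\mathbb E\|\theta\wedge\sigma Z\|^2$. Exchanging the supremum and the expectation therefore removes the logarithmic gap for every solid set. The estimator in Theorem 4 has no tuning parameter and does not use $\sigma$.

**Theorem 5.** *For any family of solid sets with $\sigma^2\le\mathcal R(K_\alpha)<\infty$,*
$$\Lambda\asymp\mathbb E\sup_\alpha\frac{M_{K_\alpha}}{\mathbb EM_{K_\alpha}} .$$

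Optimal adaptation is thus possible exactly when the right side stays bounded. Families containing classes of risk below $\sigma^2$ are handled by the hull condition of Theorem 2.

## 4 Examples

The first two examples concern adaptation. The other two concern embedding and testing.

### 4.1 Structured Sparsity

Let $\mathcal F$ be a finite family of nonempty finite sets, the largest of size $k$. Let $K_{\mathcal F}$ consist of the vectors supported inside some member of $\mathcal F$, and let $N_j$ be the number of members of size $j$.

**Corollary 1.** *For every such $\mathcal F$,*
$$\mathcal R(K_{\mathcal F})\asymp\sigma^2(k+\log|\mathcal F|).$$
*The price of adaptation over the coordinate subspaces indexed by $\mathcal F$ satisfies*
$$\Lambda\asymp\max_{j:N_j>0}\Big(1+\frac{\log N_j}{j}\Big).$$

The supports may overlap arbitrarily. The corollary covers the connected $k$-sets of any graph, the bases of any matroid, and unions of overlapping groups.

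The lower bound on $\mathcal R(K_{\mathcal F})$ uses only Theorem 3. It therefore also holds in linear regression with $n$ samples, covariates satisfying $\mathbb Exx^\top\preceq \mathrm{Id}$, and independent $N(0,s^2)$ noise, with $\sigma^2=s^2/n$.

### 4.2 Ellipsoids with Unknown Ordering

Fix $\beta>0$ and a nonempty set $\Pi$ of permutations of $\mathbb N$. Put
$$K_\pi=\Big\{\theta:\sum_jj^{2\beta}\theta_{\pi(j)}^2\le1\Big\},\qquad\pi\in\Pi.$$
This describes a known rate of decay with an unknown ranking of the features.

**Corollary 2.** *The price of adaptation over $(K_\pi)_{\pi\in\Pi}$ is bounded for $0<\sigma\le1$ if and only if the number of distinct sets $\{\pi(1),\dots,\pi(k)\}$ is at most $A^k$ for some $A$ and all $k$.*

### 4.3 Model-Based Compressed Sensing

A Gaussian matrix with $O(k+\log|\mathcal F|)$ rows embeds $K_{\mathcal F}\subset\mathbb R^d$ with bounded distortion [1, 7]. The necessary condition of Blumensath and Davies [7] weakens when the subspaces are close to one another. We show that no separation is needed.

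**Corollary 3.** *If $A\in\mathbb R^{n\times d}$ satisfies $\frac12\|u-v\|\le\|A(u-v)\|\le2\|u-v\|$ for all $u,v\in K_{\mathcal F}$, then $n\ge(k+\log|\mathcal F|)/10$.*

### 4.4 Detection versus Estimation

Jia and Polyanskiy [16] bound the difficulty of testing from below by that of estimation for convex orthosymmetric sets. Theorem 4 gives an inequality of this kind with an absolute constant and without convexity.

**Corollary 4.** *Let $K$ be solid with $255\sigma^2\le\mathcal R(K)<\infty$. Every test of $\theta=0$ against*
$$\big\{\theta\in K:\|\theta\|^2\ge\sigma\sqrt{\mathcal R(K)}/16\big\}$$
*has type I error plus worst-case type II error at least $1/2$.*

The order is sharp for $K=\mathbb R^d$.

## 5 Discussion

For solid classes, the code length in a model selection bound is a real statistical cost. Up to constants, designing an adaptive estimator is the same task as designing a code for supports.

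We have not optimized the constants, and the estimators need not be computationally efficient. The proofs use squared loss and equal noise variances. They do not settle the adaptation question for other losses or for inverse problems.

## A Proofs

Except in Section A.1 and the proof of Corollary 2, we rescale so that $\sigma=1$.

Let $\mathcal D$ be the countable set of finitely supported rational vectors. Every $\theta$ is a limit of vectors $\tau\in\mathcal D$ with $|\tau|\le|\theta|$. By solidity, the suprema defining hulls and $M_K$, and the similar suprema below, can be restricted to $\mathcal D$. In particular they are measurable.

### A.1 Proof of Theorem 1

**Necessity.** Let $\hat\theta$ attain $R$, and let $N$ be $R$-separated. The events
$$A_v=\{\|\hat\theta-v\|^2\le2R(v)\},\qquad v\in N,$$
are disjoint, and $P_v(A_v)\ge1/2$ by Markov's inequality. By Cauchy–Schwarz,
$$\tfrac14\le P_v(A_v)^2\le P_u(A_v)\,\mathbb E_u\Big(\frac{dP_v}{dP_u}\Big)^2=P_u(A_v)\,e^{\|u-v\|^2/\sigma^2}.$$
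For $v\ne u$, separation gives $\|\hat\theta-u\|\ge\|u-v\|/2$ on $A_v$. Hence $R(u)\ge\frac14\sum_v\|u-v\|^2P_u(A_v)$, and (1) follows.

**Sufficiency.** Let $r=\inf R$. For $j\ge1$, choose increasing sets $N_j$, each a maximal $R$-separated subset of $\{R\le2^jr\}$. Their union $N$ is $R$-separated. Its distinct points have squared distance greater than $8r$, so (1) gives
$$\sum_{v\in N}e^{-\|u-v\|^2/\sigma^2}<\infty\qquad(u\in N).$$
Thus $N$ is countable and has finitely many points in each ball. At noise level $s=\sigma/6$, let $\hat\theta$ maximize the score $\langle Y,v\rangle-\|v\|^2/2$ over $N$.

Fix $\theta$ with $R(\theta)<\infty$, and take the least $j\ge1$ with $R(\theta)\le2^jr$. Maximality of $N_j$ gives $u\in N_j$ such that
$$R(u)\le2R(\theta),\qquad b^2:=\|u-\theta\|^2\le16R(\theta).$$
If $D_v:=\|v-u\|>4b$, then the score of $v$ minus that of $u$ is
$$\langle\theta-u,v-u\rangle-D_v^2/2+s\langle Z,v-u\rangle\le-D_v^2/4+s\langle Z,v-u\rangle .$$
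This is nonnegative with probability at most $e^{-D_v^2/(32s^2)}\le e^{-D_v^2/\sigma^2}$. By Borel–Cantelli, a maximizer exists almost surely.

Points with $D_v\le4b$ are within $5b$ of $\theta$, and the others are within $5D_v/4$. Therefore
$$\mathbb E_\theta\|\hat\theta-\theta\|^2\le25b^2+\tfrac{25}{16}\sum_vD_v^2e^{-D_v^2/\sigma^2}\le400R(\theta)+25R(u)\le450R(\theta).$$

For the last claim, apply this estimator to $Y/6$ and multiply the result by $6$. This is least squares over $6N$, and its risk is at most $36\cdot450\,R(\theta/6)\le CR(\theta)$. ∎

### A.2 Two Counting Lemmas

For weights $w$ and a set $A$, write $w(A)=\sum_{i\in A}w(i)$.

**Lemma 1.** *Let $\mathcal F$ be a nonempty finite family of $k$-element subsets of $I$, and put $h=\log|\mathcal F|$. There are weights $w_S:S\to[0,\infty)$, for $S\in\mathcal F$, such that $w_S(S)=h$ and, for every finite $T$,*
$$\sum_{S\in\mathcal F}e^{-w_S(S\setminus T)}\le2^{k+|T|}.$$

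*Proof.* List each member in increasing order, $S=(s_1,\dots,s_k)$. Let $p(\cdot\mid s_1,\dots,s_{j-1})$ be the conditional law of the $j$th entry of a uniformly random member, given the earlier entries. Define
$$w_S(s_j)=-\log p(s_j\mid s_1,\dots,s_{j-1}).$$
The chain rule gives $w_S(S)=h$.

Group the members by the pair $(J,A)$, where $J=\{j:s_j\in T\}$ and $A=S\cap T$. There are at most $2^{k+|T|}$ groups. Within a group the entries at positions in $J$ are determined, since they list $A$ in increasing order.

Fix a group and generate a random sequence from left to right. At a position in $J$, write the determined entry. At any other position, sample from $p$ given the entries so far. Stop if the sequence ceases to be a prefix of a member of $\mathcal F$. Each $S$ in the group is produced with probability
$$\prod_{j\notin J}p(s_j\mid s_1,\dots,s_{j-1})=e^{-w_S(S\setminus T)}.$$
These outcomes are distinct, so each group contributes at most $1$ to the sum. ∎

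Say that $S$ is **half-covered** by a finite family $\mathcal T$ if some probability distribution $\nu$ on $\mathcal T$ satisfies $\nu\{T:i\in T\}\ge1/2$ for every $i\in S$. The distribution may depend on $S$.

**Lemma 2.** *Suppose that the members of $\mathcal T$ have size at most an integer $m$. Then every half-covered set has size at most $2m$, and there are at most $\frac43\,64^m|\mathcal T|^2$ half-covered sets.*

*Proof.* The size bound follows from $|S|/2\le\mathbb E_\nu|T|\le m$.

The half-covered sets are subsets of $\bigcup\mathcal T$, so there are finitely many. Suppose that there are $e^h\ge1$ of size $k$, and apply Lemma 1 to them. For each such $S$, its distribution $\nu$ satisfies $\mathbb E_\nu w_S(S\setminus T)\le h/2$. Hence some $T\in\mathcal T$ has $w_S(S\setminus T)\le h/2$. It follows that
$$e^{h}e^{-h/2}\le\sum_{T\in\mathcal T}\sum_Se^{-w_S(S\setminus T)}\le|\mathcal T|\,2^{k+m}.$$
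Thus $e^h\le|\mathcal T|^24^{k+m}$. Sum over $0\le k\le2m$. ∎

### A.3 Proof of Theorem 3

**Step 1: each vector has few large coordinates.** We use Assouad's argument. Fix $u\in K$ and a finite $J\subset I$, and put $a_i=\min(|u_i|,1/2)$. All vectors with entries $\pm a_i$ on $J$ and zero elsewhere belong to $K$.

Changing one sign changes the law by at most $1/2$ in KL divergence, and so by at most $1/2$ in total variation, by Pinsker's inequality. Under uniformly random signs, the estimator therefore gets the sign of each nonzero coordinate $i$ wrong with probability at least $1/4$. This costs at least $a_i^2$. Letting $J$ increase to $I$,
$$\sum_i\min(u_i^2,1/4)\le4t.$$
Consequently $T_u=\{i:|u_i|>1/2\}$ satisfies
$$|T_u|\le m:=\lfloor16t\rfloor,\qquad\|u_{T_u^c}\|^2\le4t.$$

**Step 2: a family that works near the origin.** Let $K'=\{\eta\in K:\|\eta\|^2\le50t\}$. Suppose that a finite $N\subset K'$ has pairwise squared distances greater than $8t$. By Markov's inequality, the point of $N$ nearest to the estimator identifies each member of $N$ with probability at least $1/2$. Since $\mathrm{KL}(P_u\|P_0)\le25t$ on $N$, Fano's inequality gives
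$$\tfrac12\log|N|\le25t+\log2.$$

Take $N$ maximal, and let $\mathcal T=\{T_u:u\in N\}$. Then $|\mathcal T|\le4e^{50t}$. Every $\eta\in K'$ is within $\sqrt{8t}$ of some $u\in N$, so
$$\min_{T\in\mathcal T}\|\eta_{T^c}\|^2\le(\sqrt8+2)^2t\le24t\qquad(\eta\in K').\tag{2}$$

**Step 3: passing to all of $K$.** Let $\mathcal G$ be the family of sets half-covered by $\mathcal T$. Fix $\theta\in K$, and consider the convex set
$$Q=\Big\{q:\ 0\le q_i\le\theta_i^2\text{ for all }i,\ \ \sum_iq_i\le50t\Big\}.$$
For $q\in Q$, solidity gives $(\sqrt{q_i})_i\in K'$. By (2), the convex set
$$\{(q(T^c))_{T\in\mathcal T}:q\in Q\}\subset\mathbb R^{\mathcal T}$$
is disjoint from the open orthant $(24t,\infty)^{\mathcal T}$.

Separate the two by a hyperplane. Its normal is nonnegative because the orthant is closed upward. Normalizing it gives a probability distribution $\nu$ on $\mathcal T$ with
$$\sum_iq_i\,\nu\{T:i\notin T\}\le24t\qquad\text{for all }q\in Q.\tag{3}$$

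The set $S=\{i:\nu\{T:i\in T\}\ge1/2\}$ belongs to $\mathcal G$. If $\|\theta_{S^c}\|^2>50t$, then some $q\in Q$ vanishes on $S$ and has total mass $50t$. For this $q$ the left side of (3) is at least $25t$, a contradiction. Hence $\|\theta_{S^c}\|^2\le50t$.

**Step 4: counting.** By Lemma 2, members of $\mathcal G$ have size at most $32t$. If $m=0$, then $\mathcal G=\{\emptyset\}$. Otherwise
$$|\mathcal G|\le\tfrac43\cdot64^m\cdot16e^{100t}\le1408^me^{100t}\le e^{220t}.\qquad∎$$

### A.4 Proof of Theorem 2

Put $r=R(0)=\inf R$. If $r=\infty$, all three statements are trivial, so assume $r<\infty$.

**Statement 1.** If $r=0$, the estimator vanishes almost surely under $P_0$, and hence under every $P_\theta$. Then $R(\theta)\ge\|\theta\|^2$, and we take $L=\infty$ on nonempty sets.

Otherwise let
$$\lambda=1+\max\{0,\log(1/r)\},\qquad t_j=2^j\lambda\quad(j\ge0).$$
Apply Theorem 3 with $t=t_j$ to each nonempty sublevel set $\{R\le t_j\}$, obtaining a family $\mathcal G_j$. For $S\ne\emptyset$, set $L(S)=222t_j$, where $j$ is least with $S\in\mathcal G_j$. Set $L(S)=\infty$ if there is no such $j$. Then
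$$\sum_{S\ne\emptyset}e^{-L(S)}\le\sum_{j\ge0}e^{-2t_j}\le e^{-\lambda}\le r.$$

Fix $\theta$ with $R(\theta)<\infty$. The least $j$ with $R(\theta)\le t_j$ satisfies $t_j\le\max\{\lambda,2R(\theta)\}$. Some $S\in\mathcal G_j$ has
$$\|\theta_{S^c}\|^2+|S|+L(S)\le(50+32+222)t_j=304t_j.$$
Using either this set or the empty set gives
$$B_L(\theta)\le304\min\{\|\theta\|^2,\lambda\}+609R(\theta).$$

It remains to show that $x:=\min\{\|\theta\|^2,\lambda/2\}$ is at most $CR(\theta)$. This is a two-point argument, as in [8]. We may assume $x>8R(\theta)$. Shrink $\theta$ to a multiple $v$ with $\|v\|^2=x$. By solidity $\{0,v\}$ is $R$-separated, so (1) gives
$$x\le16re^x.$$
If $x>3$, then $\lambda>6$ and $r=e^{1-\lambda}\le e^{1-2x}$. This gives $x\le16e^{1-x}<3$, a contradiction. Hence $x\le3$, and $x\le16e^3r\le16e^3R(\theta)$.

**Statement 2.** For every $\theta$ and every finite $S$,
$$\|\theta\wedge Z\|^2\le\|\theta_{S^c}\|^2+\|Z_S\|^2.\tag{4}$$
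Therefore
$$\sup_\theta\big(\|\theta\wedge Z\|^2-4B_L(\theta)\big)_+\le\sum_{S\ne\emptyset}\big(\|Z_S\|^2-4|S|-4L(S)\big)_+ .$$
We have $y_+\le4e^{y/4}$ and $\mathbb Ee^{\|Z_S\|^2/4}=2^{|S|/2}\le e^{|S|}$. The expectation of the right side is thus at most
$$4\sum_{S\ne\emptyset}e^{-L(S)}=4B_L(0)\le4R(0).$$
Since $R\ge B_L$, the function $4R$ is a hull.

**Statement 3.** We first prove a deterministic inequality for clipping. Let $G=\{i:|Z_i|\le|\theta_i|\}$. Then, for every $\tau\in\ell_2$,
$$\|Y_G-\theta\|=\|\theta\wedge Z\|,\qquad
\|Y^\tau-Y_G\|^2\le\|Y^\theta\|^2-\|Y^\tau\|^2+8\|\tau\wedge Z\|^2.\tag{5}$$
The identity holds coordinatewise. For the inequality, $Y_i^\tau$ lies between $0$ and $Y_i$, so $(Y_i-Y_i^\tau)^2\le Y_i^2-(Y_i^\tau)^2$. Hence
$$\|Y^\tau-Y_G\|^2\le\|Y_G\|^2-\|Y^\tau\|^2+2\|(Y^\tau)_{G^c}\|^2.$$
On $G$ we have $|Y_i|\le2|\theta_i|$, so $\|Y_G\|\le\|Y^\theta\|\le2\|\theta\|$. Off $G$ we have $|Y_i|\le2|Z_i|$, so $\|(Y^\tau)_{G^c}\|\le2\|\tau\wedge Z\|$. This proves (5).

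Now let $R$ be a hull, and put
$$\Delta=\sup_\tau(\|\tau\wedge Z\|^2-R(\tau))_+,$$
so that $\mathbb E\Delta\le r$.

If $r=0$, then $\Delta=0$ almost surely. For $\tau\in\mathcal D$ the event $|\tau|\le|Z|$ has positive probability, so $R(\tau)\ge\|\tau\|^2$. Solidity extends this to all $\theta$, and the zero estimator attains $R$.

If $r>0$, consider
$$F(\tau)=\|Y^\tau\|^2-8R(\tau).$$
The bounds above give $F(\tau)\le4\|\theta\|^2+4\Delta$, so $\sup F$ is finite almost surely. Let $\hat\tau$ be the first element of $\mathcal D$, in a fixed enumeration, with $F(\hat\tau)\ge\sup F-r$. Then $F(\hat\tau)\ge F(\theta)-r$, and (5) yields
$$\|Y^{\hat\tau}-Y_G\|^2\le8R(\theta)-8R(\hat\tau)+r+8\big(R(\hat\tau)+\Delta\big)\le9\big(R(\theta)+\Delta\big).$$
Also $\|Y_G-\theta\|^2\le R(\theta)+\Delta$. By the triangle inequality,
$$\|Y^{\hat\tau}-\theta\|^2\le16\big(R(\theta)+\Delta\big),$$
whose expectation is at most $32R(\theta)$. ∎

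### A.5 Proof of Theorem 4

For the upper bound, assume $\mathbb EM_K<\infty$. Choose $\hat\tau\in K\cap\mathcal D$ maximizing $\|Y^\tau\|^2$ over $K$ to within $\varepsilon$. For $\theta\in K$, (5) gives
$$\|Y^{\hat\tau}-\theta\|\le\sqrt{8M_K+\varepsilon}+\sqrt{M_K}.$$
Square, take expectations and let $\varepsilon\to0$, noting that $(\sqrt8+1)^2<15$. If $K$ is compact, continuity in $\tau$ provides a measurable exact maximizer.

For the lower bound, Jensen's inequality shows that any finite family $\mathcal G$ of sets of size at most $k$ satisfies
$$\mathbb E\max_{S\in\mathcal G}\|Z_S\|^2\le4\log\sum_{S\in\mathcal G}\mathbb Ee^{\|Z_S\|^2/4}\le4\log|\mathcal G|+2k.\tag{6}$$
Take $t>\mathcal R(K)$ and the family given by Theorem 3. By (4) and (6),
$$\mathbb EM_K\le50t+880t+64t\le1000t.\qquad∎$$

### A.6 Proof of Theorem 5

We record two consequences of Gaussian concentration. Let $K$ be solid with $m=\mathbb EM_K<\infty$. Then
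$$\mathbb E(M_K-4s)_+\le4e^{-s/2}\quad\text{for }s\ge m,\tag{7}$$
$$\mathbb P(M_K>m/4)\ge1/2\quad\text{if }m\ge17.\tag{8}$$
Indeed, $\sqrt{M_K}$ is a countable supremum of $1$-Lipschitz functions of finitely many $Z_i$. Thus $X=(\sqrt{M_K}-\sqrt s)_+$ satisfies $\mathbb P(X>x)\le e^{-x^2/2}$, and $M_K\le2s+2X^2$ gives (7). The Poincaré inequality gives $\operatorname{Var}\sqrt{M_K}\le1$. By Chebyshev's inequality, $\sqrt{M_K}\ge\sqrt{m-1}-\sqrt2$ with probability at least $1/2$, which gives (8).

Put
$$m_\alpha=\mathbb EM_{K_\alpha},\qquad R(\theta)=\inf\{m_\alpha:\theta\in K_\alpha\}.$$
The function $R$ is solid. By Theorem 4, $r=R(0)\ge1/15$ and
$$\Lambda\asymp\inf\{A:AR\text{ is attainable}\}.$$
The right side of Theorem 5 equals
$$\Gamma=\mathbb E\sup_\theta\frac{\|\theta\wedge Z\|^2}{R(\theta)},$$
and $\Gamma\ge1$.

Suppose that $AR$ is attainable. By Theorem 2, $CAR$ is a hull. So $\|\theta\wedge Z\|^2\le CAR(\theta)+\Delta$ for all $\theta$, where $\mathbb E\Delta\le CAr$. Dividing by $R(\theta)\ge r$ gives $\Gamma\le2CA$.

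Conversely, suppose $\Gamma<\infty$. For $j\ge1$, let $U_j=\{R\le2^jr\}$ and $s_j=2^jr\Gamma$. Then $\mathbb EM_{U_j}\le s_j$. Every $\theta$ with $R(\theta)<\infty$ lies in some $U_j$ with $4s_j\le8\Gamma R(\theta)$. By (7),
$$\mathbb E\sup_\theta\big(\|\theta\wedge Z\|^2-8\Gamma R(\theta)\big)_+\le\sum_{j\ge1}4e^{-s_j/2}\le C\Gamma r,$$
where the last step uses $\Gamma r\ge1/15$. Thus a universal multiple of $\Gamma R$ is a hull, and Theorem 2 completes the proof. ∎

### A.7 Calculations for the Examples

**Structured sparsity.** Since $M_{K_{\mathcal F}}=\max_{S\in\mathcal F}\|Z_S\|^2$, the upper bound on the risk follows from (6) and Theorem 4.

For the lower bound, take $t>\mathcal R(K_{\mathcal F})$ and the family $\mathcal G$ of Theorem 3. Apply its conclusion to the vector equal to $a$ on $S\in\mathcal F$ and zero elsewhere, with $a^2>50t$. It shows that $S$ is contained in a member of $\mathcal G$. Hence $k\le32t$ and $|\mathcal F|\le2^{32t}e^{220t}$.

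Applying this lower bound to the members of size $j$, each of which has minimax risk $j$, gives the lower bound on $\Lambda$. For the upper bound, put $L(S)=|S|+\log N_{|S|}$ on $\mathcal F$ and $L=\infty$ on other nonempty sets. The Kraft sum is at most $1$, and statements 2 and 3 of Theorem 2 apply with $R=B_L$. ∎

**Unknown ordering.** Here constants may depend on $\beta$. The sets $K_\pi$ all have the same minimax risk, of the classical order $\sigma^{4\beta/(2\beta+1)}$ [13]. So $\Lambda=\mathcal R(U)/\mathcal R(K_\pi)$, where $U=\bigcup_\pi K_\pi$.

Suppose that there are at most $A^k$ initial segments of length $k$. A vector of $K_\pi$ has squared norm at most $k^{-2\beta}$ outside its segment. By (4) and (6),
$$\mathbb EM_U\le k^{-2\beta}+\sigma^2k(4\log A+2).$$
Taking $k=\lceil\sigma^{-2/(2\beta+1)}\rceil$ bounds $\Lambda$.

Otherwise, there are finite families $\mathcal F$ of segments of a common length $k$ for which $h=k+\log|\mathcal F|$ makes $h/k$ arbitrarily large. The set $U$ contains every vector of $K_{\mathcal F}$ with norm at most $k^{-\beta}$. Hence
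$$M_U\ge\min\Big\{k^{-2\beta},\ \sigma^2\max_{S\in\mathcal F}\|Z_S\|^2\Big\}.$$
For large $h$, Corollary 1, Theorem 4 and (8) show that the inner maximum is at least $ch$ with probability at least $1/2$. At $\sigma^2=k^{-2\beta}/h$ we obtain $\mathcal R(U)\ge ck^{-2\beta}$. Therefore $\Lambda\ge c(h/k)^{2\beta/(2\beta+1)}$, which is unbounded. ∎

**Compressed sensing.** Injectivity on a $k$-dimensional subspace gives $n\ge k$. Choose a subfamily of equal-sized sets with $e^h\ge|\mathcal F|/k$ members. If $h=0$, the claim follows from $n\ge k$.

Otherwise, take the weights of Lemma 1 and define unit vectors $v_S\in K_{\mathcal F}$ by $v_S(i)=\sqrt{w_S(i)/h}$ on $S$. If $\|v_S-v_T\|^2\le1/2$, then $w_S(S\setminus T)\le h/2$. For each $T$, Lemma 1 allows at most $4^ke^{h/2}$ such sets $S$. Greedy selection therefore gives at least $4^{-k}e^{h/2}$ unit vectors at pairwise distance greater than $1/\sqrt2$.

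Their images lie in a ball of radius $2$ in $\mathbb R^n$ and are $1/\sqrt8$-separated. Comparing volumes, there are at most $13^n$ of them. Thus
$$h\le2k\log4+2n\log13\le8n,$$
and $k+\log|\mathcal F|\le k+\log k+h\le10n$. ∎

**Detection.** By Theorem 4, $m=\mathbb EM_K$ is finite and $m\ge\mathcal R(K)/15\ge17$. Draw an auxiliary noise vector $Z$ conditioned on $M_K>m/4$. By (8), this event has probability at least $1/2$.

Using $\mathcal D$ and solidity, choose measurably a finitely supported $\tau\in K$ with $|\tau|\le|Z|$ and $\|\tau\|^2=m/4$. Let $\theta_i=m^{-1/4}\varepsilon_i\tau_i$, with independent uniform signs $\varepsilon_i$. Then $\theta\in K$ and
$$\|\theta\|^2=\sqrt m/4\ge\sqrt{\mathcal R(K)}/16.$$

Let primes denote an independent copy. The chi-square divergence of the resulting mixture from $P_0$ satisfies
$$\chi^2=\mathbb E\prod_i\cosh\big(m^{-1/2}\tau_i\tau_i'\big)-1
\le\mathbb E\Big[\exp\Big(\frac1{2m}\sum_i\tau_i^2(Z_i')^2\Big)-1\Big].$$
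The integrand is nonnegative, so removing the conditioning on $Z'$ costs at most a factor of $2$. Jensen's inequality with weights $4\tau_i^2/m$ then gives
$$\chi^2\le2\big(\mathbb Ee^{g^2/8}-1\big)=2\big(2/\sqrt3-1\big)<1,$$
where $g$ is standard normal. The total variation distance is at most $\frac12\sqrt{\chi^2}<\frac12$, which proves the claim. ∎
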